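# How Direct Is SoftRank, Exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to rank algorithms are evaluated by information retrieval (IR) measures such as NDCG, but they are trained on smooth surrogates. He and Liu proved that SoftNDCG, the surrogate of SoftRank, is close to NDCG when all scores are separated by a margin and the smoothing is weak enough. Their bound grows with the list length $N$, and it grows exponentially with the number of relevance grades.

This leaves two questions: a) how large can the difference between the two measures really be? b) what does a good SoftNDCG guarantee when there is no margin?

We answer both exactly. For every margin and smoothing level, we determine the worst-case difference. It has a bound that depends on neither the list length nor the number of grades. Without any margin, we prove that the NDCG regret is at most twice the SoftNDCG regret, and that the factor 2 is optimal. We also show which features of SoftNDCG this guarantee needs. If the exact rank distribution of the noisy scores replaces SoftRank's approximation, the optimal factor becomes $(1+o(1))\ln^2N/\ln 2$. If the discount is not convex, as in NDCG@$k$ with $2\le k<N$, the optimal guarantee is of square-root order.

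## I. Introduction

NDCG depends on the document scores only through their order, so it cannot be optimized by gradient methods. SoftRank [2] maximizes a smooth surrogate, SoftNDCG, built from Gaussian score noise of variance $\sigma^2$. He and Liu [1] asked how directly this optimizes NDCG. Their main result, Theorem 2 of [1], assumes lists of at most $N$ documents, $K$ relevance grades, score differences of at least $\delta$, and a $\sigma$ below a threshold depending on $\delta$ and $N$. It bounds $|\text{SoftNDCG}-\text{NDCG}|$ by a quantity that is at least
$$2^{K-1}N\sqrt{2q},\qquad q=\Phi\big(-\delta/(\sqrt2\,\sigma)\big),$$
where $\Phi$ is the standard normal distribution function.

Several later works study the same question. He and Liu [3] developed their analysis into the notion of tendency correlation. Qin, Liu and Li [4] introduced ApproxNDCG and bounded its error by $(N-1)/\big(2\ln2\,(1+e^{\alpha\delta})\big)$, where $\alpha$ is a slope parameter. The bounds for SmoothI [5] also require separated scores. StochasticRank [6] handles ties by shifting the noise according to the labels, and proves consistency in a limit of vanishing smoothing.

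Another line of work bounds the NDCG regret by the regret of a convex surrogate. The usual bounds are of square-root order [7, 8], and linear bounds are available for specially constructed losses and decoding rules [9]. We know of no earlier regret bound for SoftNDCG or ApproxNDCG that holds for arbitrary scores at a fixed smoothing level.

In this report, we first determine the exact worst-case difference between SoftNDCG and NDCG for all $N$, $\delta$ and $\sigma$. As $\delta/\sigma\to\infty$, it is $(0.369\ldots+o(1))\,q$, uniformly in $N$. We obtain the exact value for ApproxNDCG as well. We then remove the margin assumption and prove a regret bound with the optimal factor 2.

For two documents, this factor is the familiar one for sigmoid losses in classification [10]. The new point is that it does not grow with the list. The proof treats the pairwise comparisons of SoftRank as a random tournament. It uses a weighted form of Landau's observation that transitive tournaments have the most spread-out degrees [11]. Tournaments were used earlier by Balcan et al. [12] to reduce AUC ranking to classification.

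Sections II and III give the framework and the surrogates. Section IV defines a directness constant and explains what it implies for learning. Section V proves the main result, Theorem 2. Sections VI and VII treat exact smoothing and truncated discounts.

## II. The Learning to Rank Framework

Fix $N\ge2$. A query has a list $\mathbf x$ of $n\le N$ feature vectors and gains $g_1,\dots,g_n\ge0$, not all zero. This covers the gains $2^{l_j}$ used in [1] and the usual gains $2^{l_j}-1$, where $l_j\in\{0,\dots,K-1\}$ is the label. Our extremal examples use gains in $\{0,1\}$. Under the convention of [1], they are obtained in the limit $K\to\infty$.

A ranking function $f$ is a measurable map from $\mathbf x$ to a score vector $s\in\mathbb R^n$. Sorting by decreasing score, with ties broken by index, gives ranks $r_j\in\{0,\dots,n-1\}$. Put
$$D(r)=\frac1{\log_2(2+r)},\qquad \Delta(r)=D(r)-D(r+1),\qquad T_k=\sum_{r<k}D(r),\qquad \gamma=\Delta(0)=0.369\ldots$$
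The function $D$ is decreasing and log-convex on $[0,\infty)$, and $D(0)=1$. Hence it is convex and satisfies
$$D(x+y)\ge D(x)D(y).\tag{1}$$

For $u\in[0,\infty)^n$, let $I(u)$ be the maximum of $\sum_ju_jD(r_j)$ over all rankings. NDCG is
$$G=\frac1{I(g)}\sum_jg_jD(r_j).$$

Given a distribution of $(\mathbf x,g)$, let $u(\mathbf x)=\mathbb E[g/I(g)\mid\mathbf x]\in[0,1]^n$, as in [7]. The best possible expected NDCG is $V=\mathbb E\,I(u(\mathbf x))$. The regret of $f$ is $\mathrm{Reg}(f)=V-\mathbb E\,G(f)$.

The following reduction to binary gains is standard; see, for example, [13].

**Lemma 1.** *Let $c\in\mathbb R^n$ and $b\in\mathbb R$. If $\sum_{j\in A}c_j\le b\,T_{|A|}$ for every set $A$ of documents, then $\sum_ju_jc_j\le b\,I(u)$ for every $u\ge0$.*

*Proof:* Let $A_t=\{j:u_j>t\}$. Then $\sum_ju_jc_j=\int_0^\infty\sum_{j\in A_t}c_j\,dt$. Sorting by $u$ puts every $A_t$ at the top of the list, so $I(u)=\int_0^\infty T_{|A_t|}\,dt$. ∎

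## III. The Formulation of SoftRank and Related Surrogates

Each surrogate below has the form
$$\mathcal G=\frac1{I(g)}\sum_jg_jd_j(s).$$
Here $d_j\ge0$ is continuous, and $d_j(ts)\to D(r_j)$ as $t\to\infty$ whenever $s$ has no ties. The surrogate regret is $\mathrm{Reg}_{\mathcal G}(f)=\sup_{f'}\mathbb E\,\mathcal G(f')-\mathbb E\,\mathcal G(f)$, with the supremum taken over all ranking functions.

A *link* is a continuous distribution function $F$ with $F(t)+F(-t)\ge1$ for all $t$. Put $\pi_{ij}=F(s_i-s_j)$. Let $B_{ij}$ be a Bernoulli variable of mean $\pi_{ij}$, and say that $i$ *beats* $j$ if $B_{ij}=1$. Since $\pi_{ij}+\pi_{ji}\ge1$, we may arrange that $B_{ij}+B_{ji}\ge1$ always, with different unordered pairs independent. Let $R_j=\sum_{i\ne j}B_{ij}$.

- **SoftNDCG** has $d_j=\mathbb E\,D(R_j)$. SoftRank uses the Gaussian link $F(t)=\Phi(t/(\sqrt2\sigma))$. The recursion in [1, 2] computes exactly the law of $R_j$.
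- **ApproxNDCG** [4] has $d_j=D(\mathbb ER_j)$, with $F(t)=1/(1+e^{-\alpha t})$.
- **Perturbed NDCG** has $d_j=\mathbb E\,D(\text{rank of }j\text{ under }s+\xi)$, where the $\xi_j$ are i.i.d. with a density. Gaussian noise gives the smoothing that SoftRank approximates, which is also the unshifted smoothing of [6]. Gumbel noise gives the Plackett–Luce model.

## IV. A Directness Metric Without Margins

A continuous surrogate cannot be uniformly close to NDCG near tied scores. We therefore compare the amounts by which the two fall short of the optimum. The *directness constant* of a surrogate is the least $C>0$ such that
$$I(u)-\sum_ju_jD(r_j)\le C\Big(I(u)-\sum_ju_jd_j(s)\Big)\tag{2}$$
for all $n\le N$, all $u\ge0$, all $s$, and every way of breaking ties. Theorem 1 shows what this constant means for learning.

**Theorem 1.** *Suppose that (2) holds.*

*(i) For every distribution and every $f$, we have $\mathrm{Reg}(f)\le C\,\mathrm{Reg}_{\mathcal G}(f)$.*

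*(ii) Let $\mathcal F$ be a class of ranking functions closed under multiplication by positive constants. Let $f_1$ maximize $\mathbb E\,\mathcal G$ over $\mathcal F$ to within $\varepsilon$. For every $f_2\in\mathcal F$ that almost surely has no ties,*
$$\mathrm{Reg}(f_1)\le C\big(\mathrm{Reg}(f_2)+\varepsilon\big).$$

*(iii) Fix non-constant gains $g$. Let $\ell$ be the value of $1-G$ for the worst ranking, and let $\ell_0$ be the value of $1-\mathcal G$ at $s=0$. Then neither (i) nor (ii) holds with a constant below $\ell/\ell_0$. This is true even for noise-free labels and linear ranking functions of one feature.*

*Proof:* (i) By (2), $\sum_ju_jd_j\le I(u)$. Hence $0\le\mathcal G\le1$ and $\mathbb E\,\mathcal G\le V$. Scaling up tie-free scores that sort $u(\mathbf x)$ shows that $\sup\mathbb E\,\mathcal G=V$. Now take the expectation of (2) with $u=u(\mathbf x)$.

(ii) We have $\mathbb E\,\mathcal G(f_1)\ge\mathbb E\,\mathcal G(tf_2)-\varepsilon$ for all $t>0$. Dominated convergence gives $\mathrm{Reg}_{\mathcal G}(f_1)\le\mathrm{Reg}(f_2)+\varepsilon$, and (i) applies.

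(iii) Let $z$ be a tie-free score vector that ranks the documents by increasing gain, so that $-z$ ranks them ideally. For (i), take a single query with scores $\eta z$ and let $\eta\downarrow0$.

For (ii), take $f_\omega(\mathbf x)=\omega\mathbf x$ and two queries. The first has probability $a$, features $\eta z$ and gains $g$. The second has probability $b=1-a$, features $(1,0)$ and gains $(1,0)$. The regret is $a\ell$ for $\omega>0$ and $b\gamma$ for $\omega<0$. Choose $a$ so that $b\gamma$ is slightly larger than $a\ell_0$. It remains to show that near-maximizers of the surrogate have $\omega>0$.

The surrogate loss $1-\mathbb E\,\mathcal G$ has the form $aL_1(\eta\omega)+bL_2(\omega)$, where $L_1,L_2\ge0$ are continuous. We have $L_1(0)=\ell_0$, $L_2(+\infty)=0$ and $L_2(-\infty)=\gamma$. By (2), $L_2(\omega)\ge\gamma/C$ for $\omega\le0$.

Fix $\theta>0$ with $3\theta<\min\{b\gamma-a\ell_0,\ b\gamma/C\}$. Choose $M$ so that $L_2(M)\le\theta$ and $L_2\ge\gamma-\theta$ on $(-\infty,-M]$. Then choose $\eta$ so small that $|L_1(\eta\omega)-\ell_0|\le\theta$ for $|\omega|\le M$.

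The loss at $\omega=M$ is at most $a\ell_0+\theta$. It is at least $b\gamma-\theta$ for $\omega\le-M$, and at least $a\ell_0-\theta+b\gamma/C$ for $-M\le\omega\le0$. Both lower bounds exceed $a\ell_0+2\theta$. Thus every $\varepsilon$-maximizer with $\varepsilon\le\theta$ has $\omega>0$. Let $\varepsilon\downarrow0$. ∎

Theorem 1 applies in particular to the empirical distribution of a training set. Unlike Theorem 1 of [1], it does not require the surrogate to be close to NDCG at the learned function.

## V. Exact Analysis of SoftRank

We now state the main result.

**Theorem 2.** *Let $\mathcal G$ be SoftNDCG with any link $F$.*

*(a) Suppose that $|s_i-s_j|\ge\delta>0$ for all $i\ne j$. Put $q_m=F(-m\delta)$. Let $Z_b$ be a sum of independent Bernoulli variables with means $q_1,\dots,q_b$, and let*
$$\beta_N=1-\mathbb E\,D(Z_{N-1}).$$
*Then, for all gains,*
$$-\beta_N\,G\ \le\ \mathcal G-G\ \le\ \min\{\beta_N,\ q_1(1-G)\}.$$
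*The maximum of $|\mathcal G-G|$ over all such queries equals $\beta_N$. For the Gaussian link and all $N$, $\delta$, $\sigma$,*
$$\gamma q_1\le\beta_N\le\frac{\gamma q_1}{1-e^{-3\delta^2/(4\sigma^2)}}.\tag{3}$$

*(b) With no assumption on the scores, the directness constant equals $1/F(0)$. This constant is optimal in both (i) and (ii) of Theorem 1. In particular, for SoftRank with any $\sigma$,*
$$1-G\le2(1-\mathcal G)\qquad\text{and}\qquad\mathrm{Reg}(f)\le2\,\mathrm{Reg}_{\mathcal G}(f).$$

The proof needs two lemmas. Together they show that, in an upper bound, the comparisons among the relevant documents may be replaced by their deterministic outcomes.

**Lemma 2.** *Let $H_1,\dots,H_k$ be functions on $\{0,\dots,k-1\}$. Suppose that $h_t(r)=H_t(r)-H_t(r+1)$ is non-negative, non-increasing in $r$, and non-increasing in $t$. Consider players $1,\dots,k$ such that, in each pair, at least one beats the other. If $W_t$ players beat player $t$, then*
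$$\sum_tH_t(W_t)\le\sum_tH_t(t-1).$$

*Proof:* Each $H_t$ is non-increasing, so we may delete wins until every pair has exactly one winner. Among all such tournaments that maximize $\sum_tH_t(W_t)$, take one that maximizes $\sum_ttW_t$. Suppose that $b$ beats $a$ for some $a<b$.

1) If $W_a>W_b$, exchange the names of $a$ and $b$. The first sum changes by $\sum_{r=W_b}^{W_a-1}\big(h_a(r)-h_b(r)\big)\ge0$.

2) If $W_a\le W_b$, reverse the result between $a$ and $b$. The first sum changes by $h_a(W_a-1)-h_b(W_b)\ge0$.

In both cases $\sum_ttW_t$ strictly increases, which is a contradiction. So the smaller index always wins, and $W_t=t-1$. ∎

**Lemma 3.** *Number the documents in ranked order, so that $r_j=j-1$. Let $q_1,q_2,\ldots\in[0,1]$ be any numbers such that $\pi_{j-m,j}\ge1-q_m$ whenever $1\le m<j\le n$. Define $Z_b$ from them as in Theorem 2. For $A=\{a_1<\dots<a_k\}$, put $b_t=a_t-t$. Then*
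$$\sum_{j\in A}\mathbb E\,D(R_j)\le\sum_{t=1}^k\mathbb E\,D(t-1+b_t-Z_{b_t}).$$

*Proof:* Let $W_t$ count the members of $A$ that beat $a_t$. Exactly $b_t$ documents outside $A$ precede $a_t$. Let $X_t$ count those among them that beat $a_t$. Then $R_{a_t}\ge W_t+X_t$, and $X_t$ is independent of $W_t$.

The $m$-th nearest of these $b_t$ documents has index at most $a_t-m$. Since $F$ is monotone, it beats $a_t$ with probability at least $1-q_m$. Thus $X_t$ stochastically dominates $Y_{b_t}$, where $Y_b=b-Z_b$. It follows that
$$\mathbb E\,D(R_{a_t})\le\mathbb E\,H_t(W_t),\qquad\text{where } H_t(r)=\mathbb E\,D(r+Y_{b_t}).$$

Here $h_t(r)=\mathbb E\,\Delta(r+Y_{b_t})$. The function $\Delta$ is non-negative and non-increasing. The variable $Y_b$ is stochastically non-decreasing in $b$, and $b_1\le\dots\le b_k$. So Lemma 2 applies to every outcome of the comparisons inside $A$. Taking expectations proves the claim. ∎

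We can now prove Theorem 2.

*Proof:* Number the documents in ranked order.

*The lower bound in (a).* Document $j+m$ beats $j$ with probability at most $q_m$. Hence $R_j$ is stochastically dominated by $j-1+Z_{N-1}$. By (1),
$$d_j\ge\mathbb E\,D(j-1+Z_{N-1})\ge(1-\beta_N)D(j-1).$$
Therefore $\mathcal G\ge(1-\beta_N)G$. For $n=N$, $s_j=-j\delta$ and $g=(1,0,\dots,0)$, we have $G=1$ and $\mathcal G=1-\beta_N$. So the difference $\beta_N$ is attained.

*The upper bounds in (a).* Lemma 3 applies because $\pi_{j-m,j}\ge F(m\delta)\ge1-q_m$. Since $a_t-1=t-1+b_t$, it gives
$$\sum_{j\in A}\big(d_j-D(r_j)\big)\le\sum_{t=1}^k\mathbb E\big[D(t-1+b_t-Z_{b_t})-D(t-1+b_t)\big].\tag{4}$$
Terms with $b_t=0$ vanish. For $b\ge1$ and $0\le z\le b$, convexity and (1) give
$$D(r+b-z)-D(r+b)\le D(r)-D(r+z)\le D(r)\big(1-D(z)\big),\tag{5}$$
$$D(r+b-z)-D(r+b)\le\frac zb\big(D(r)-D(r+b)\big).\tag{6}$$

By (5) and $b_t\le N-1$, the right side of (4) is at most $\beta_NT_k$. Lemma 1 yields $\mathcal G-G\le\beta_N$.

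If all $q_m$ are at most $q$, then $\mathbb EZ_b\le bq$. By (6), the right side of (4) is then at most $q\big(T_k-\sum_{j\in A}D(r_j)\big)$. Lemma 1 yields
$$\sum_ju_jd_j\le q\,I(u)+(1-q)\sum_ju_jD(r_j)\qquad\text{for all }u\ge0.\tag{7}$$
With $q=q_1$ and $u=g/I(g)$, this says that $\mathcal G-G\le q_1(1-G)$.

*The estimate (3).* For integers $z\ge1$ we have $\gamma\le1-D(z)\le\gamma z$. Hence $\gamma q_1\le\beta_N\le\gamma\sum_mq_m$. The function
$$\Phi(-x)e^{x^2/2}=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xy-y^2/2}\,dy$$
is decreasing, so $q_m\le q_1e^{-(m^2-1)\delta^2/(4\sigma^2)}$. Use $m^2-1\ge3(m-1)$ and sum the geometric series.

*Part (b).* For arbitrary scores and any tie-breaking, $\pi_{j-m,j}\ge F(0)$. So Lemma 3 applies with every $q_m$ equal to $1-F(0)$, and (7) holds with $q=1-F(0)$. Rearranging gives (2) with $C=1/F(0)$. For $g=(1,0)$ we have $\ell=\gamma$ and $\ell_0=F(0)\gamma$. Theorem 1(iii) now proves optimality. ∎

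The same argument settles the corresponding question for ApproxNDCG.

**Corollary 1.** *For ApproxNDCG with margin $\delta$, the maximum of $|\mathcal G-G|$ equals $1-D(\lambda_N)$, where $\lambda_N=\sum_{m=1}^{N-1}(1+e^{m\alpha\delta})^{-1}$. In particular, it is at most $1/\big(2\ln2\,(e^{\alpha\delta}-1)\big)$ for all $N$. Without a margin, (2) holds with $C=2$.*

*Proof:* By Jensen's inequality, $D(\mathbb ER_j)\le\mathbb E\,D(R_j)$ and $\beta_N\le1-D(\lambda_N)$. So (2) and the upper bound on $\mathcal G-G$ follow from Theorem 2.

Also $\mathbb ER_j\le r_j+\lambda_N$, so (1) gives $\mathcal G\ge D(\lambda_N)G$. Equality holds in the example that attains $\beta_N$. Finally, $1-D(\lambda)\le|D'(0)|\lambda=\lambda/(2\ln2)$, and $\lambda_N\le\sum_{m\ge1}e^{-m\alpha\delta}$. ∎

To compare with [1], take $N=100$, $K=5$ and $\delta=6\sigma$. The bound of [1] exceeds $10$, while $\beta_N$ is about $4.1\times10^{-6}$.

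Theorem 2 also clarifies the role of $\sigma$. It is argued in [1] that a small $\sigma$ makes SoftRank perform like direct optimization of NDCG. This requires the learned function to keep its margin as $\sigma$ decreases. For linear ranking functions with parameter $\omega$, the objective depends only on $\omega/\sigma$. The example of Theorem 1(iii) therefore works for all $\sigma$ at once, and SoftRank has nearly twice the best regret in the class.

A shift of the link removes this loss. For $F(t)=\Phi\big(\mu+t/(\sqrt2\sigma)\big)$ with $\mu\ge0$, the directness constant is $1/\Phi(\mu)$, which is below $1.002$ at $\mu=3$. Shifting was proposed in [6]. The shift here does not use the labels, and its guarantee is exact for every $\mu$, $\sigma$ and $N$.

## VI. Is Exact Smoothing More Direct?

SoftRank treats the comparisons involving a document as independent, although comparisons of noisy scores are dependent. One might expect the exact rank distribution to give a better guarantee. In the worst case, the opposite holds.

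**Theorem 3.** *For every noise density, the directness constant of perturbed NDCG equals*
$$\max_{2\le m\le N}\kappa_m=(1+o(1))\frac{\ln^2N}{\ln2},\qquad\text{where }\ \kappa_m=\frac{1-D(m-1)}{T_m/m-D(m-1)}.$$
*This constant is optimal in both (i) and (ii) of Theorem 1.*

*Proof:* Let $C=\max_m\kappa_m$, so that $C\ge\kappa_2=2$. Number the documents in ranked order. If $s_i\ge s_j$, exchanging $\xi_i$ and $\xi_j$ gives $j$ a rank at least as large as the rank that $i$ had before. Hence $d_i\ge d_j$, and $d$ lies in the polytope
$$d_1\ge\dots\ge d_n,\qquad\sum_{j\le r}d_j\le T_r\ \ (r<n),\qquad\sum_jd_j=T_n.$$
By linearity and Lemma 1, it suffices to prove (2) when $d$ is a vertex and $u$ is the indicator of a set $A$.

If $\sum_{j\le r}d_j=T_r$, then $d_r\ge D(r-1)>D(r)\ge d_{r+1}$. So for each $r<n$, at most one of the two constraints with index $r$ is tight. A vertex needs $n-1$ tight inequalities, so exactly one is tight for each $r$. The list therefore splits into consecutive blocks, and on each block $d_j$ is the average discount of that block.

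Move the members of $A$ in each block to the top of the block, and call the resulting set $A'$. Each of the two shortfalls in (2) equals $T_{|A|}-\sum_{j\in A'}D(j-1)\ge0$ plus one term for each block. It suffices to compare the block terms.

Consider a block with ranks $p,\dots,p+m-1$ that contains $a$ members of $A$. Both terms vanish unless $0<a<m$. Put $w_r=\Delta(p+r-1)$ for $1\le r<m$. The surrogate term is the sum of the top $a$ discounts of the block minus $a$ times the block average. It equals
$$h(a)=\sum_rw_r\Big(\min(a,r)-\frac{ar}m\Big)=\frac{a(m-a)}m\,\psi(a),$$
where
$$\psi(a)=\sum_rw_r\tau_a(r),\qquad\tau_a(r)=\min\Big\{\frac ra,\frac{m-r}{m-a}\Big\}.$$
The NDCG term is largest when the $a$ members are at the bottom of the block. It then equals $h(a)+h(m-a)$.

Every $\tau_a$ has sum $m/2$. The difference $\tau_a-\tau_{a+1}$ is non-negative for $r\le a$ and non-positive for $r>a$. Since $w_r$ is decreasing, $\psi$ is non-increasing. The ratio of the two terms is therefore at most
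$$1+\frac{\psi(m-a)}{\psi(a)}\le1+\frac{\psi(1)}{\psi(m-1)}=\frac{m\sum_rw_r}{\sum_rrw_r}.$$
For $p=0$, this is $\kappa_m$.

For general $p$, note that $-D'(x)=\ln2/\big((2+x)\ln^2(2+x)\big)$ is log-convex. By Hölder's inequality, so is $\Delta(x)=\int_0^1-D'(x+t)\,dt$. Hence $\Delta(p+r-1)/\Delta(r-1)$ is non-decreasing in $r$. Multiplying weights by a non-decreasing factor cannot lower the weighted mean of $r$. So the ratio is at most $\kappa_m$ for every $p$, which proves (2).

For optimality, take $m$ documents with gains $(1,\dots,1,0)$. At $s=0$, every $d_j$ equals $T_m/m$. This gives $\ell/\ell_0=\kappa_m$ in Theorem 1(iii).

Finally, $r\Delta(r-1)\sim\ln2/\ln^2r$, so
$$\frac{T_m}m-D(m-1)=\frac1m\sum_{r=1}^{m-1}r\Delta(r-1)\sim\frac{\ln2}{\ln^2m}.$$
This gives the stated asymptotics. ∎

For lists of 100 documents, exact smoothing already has a directness constant above 14, while that of SoftRank is 2.

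## VII. Does Truncation Preserve Directness?

We now return to SoftRank with the Gaussian link and allow other discounts. Let $D:\{0,1,\dots\}\to[0,1]$ be non-increasing, with $D(0)=1$ and with $\Delta(r)>0$ whenever $D(r)>0$. All other definitions are unchanged.

This class includes NDCG@$k$, whose discount is zero from rank $k$ on. For $k\ge2$ that discount is not convex, since $k+1<k^2$ implies $\Delta(k-2)<\Delta(k-1)$.

**Theorem 4.** *(a) If $D$ is convex on $\{0,\dots,N-1\}$, the directness constant of SoftRank is 2.*

*(b) Otherwise, there is a constant $C'$, depending only on $D$ and $N$, such that*
$$\mathrm{Reg}(f)\le C'\sqrt{\mathrm{Reg}_{\mathcal G}(f)}$$
*for every distribution and every $f$. The square root cannot be replaced by any non-decreasing function that is $o(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$.*

*Proof:* The proof of Theorem 2(b) used only that $\Delta(0)>0$ and that $D$ is non-increasing and convex on $\{0,\dots,N-1\}$. This proves (a).

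For (b), rescale the scores so that $F=\Phi$, and write $S(s)=\sum_ju_jd_j(s)$.

*The upper bound.* Fix $u\in[0,1]^n$ and $s$, and put $\varepsilon=\sup S-S(s)$. Suppose that $i$ is ranked before $j$, that $D(r_i)>0$, and that $\eta=u_j-u_i>0$. We show that $\eta=O(\sqrt\varepsilon)$.

Let $t=s_i-s_j\ge0$ and $v=(s_i+s_j)/2$. Let $\varphi(\tau)$ be the value of $S$ after $(s_i,s_j)$ is replaced by $(v-\tau/2,\,v+\tau/2)$. Thus $\varphi(-t)=S(s)$.

For $\tau\ge0$, let $X$ count the documents other than $i$ that beat $j$ under the modified scores. The corresponding count for $i$ stochastically dominates $X$. Changing $\tau$ to $-\tau$ exchanges $d_i$ and $d_j$ and leaves the other discounts unchanged. Therefore
$$\varphi(\tau)-\varphi(-\tau)=\eta(d_j-d_i)\ge\eta\,\big(2\Phi(\tau)-1\big)\,\mathbb E\,\Delta(X).$$

Suppose that $t\le\tau\le t+1$. The new score of $j$ lies in $[s_i,s_i+\frac12]$. Each of the $r_i$ documents originally before $i$ beats $j$ with probability at least $\Phi(-\frac12)>\frac14$. Each remaining document counted by $X$ loses with probability at least $\frac12$. So $\Pr(X=r_i)\ge4^{-N}$. Since $\Delta(r_i)>0$, there is $c_1=c_1(D,N)>0$ such that
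$$\varphi(\tau)-\varphi(-\tau)\ge c_1\eta\min(\tau,1)\qquad\text{for }t\le\tau\le t+1.\tag{8}$$

The function $S$ is a polynomial in the $\Phi(s_a-s_b)$ with bounded coefficients. Hence $|\varphi''|\le c_2$ for some $c_2=c_2(D,N)\ge c_1$. Put $\tau=c_1\eta/(4c_2)\le1$.

1) If $t\ge\tau$, then (8) gives $\varepsilon\ge\varphi(t)-\varphi(-t)\ge c_1\eta\tau$.

2) If $t<\tau$, write $\varphi=e+o$ with $e$ even and $o$ odd. Then $|e(\tau)-e(t)|\le c_2\tau^2$, because $e'(0)=0$. By (8), $o(t)\ge0$ and $o(\tau)\ge c_1\eta\tau/2$. Thus
$$\varepsilon\ge\varphi(\tau)-\varphi(-t)\ge c_1\eta\tau/2-c_2\tau^2=c_1\eta\tau/4.$$

In both cases $\eta\le c_3\sqrt\varepsilon$, where $c_3=4\sqrt{c_2}/c_1$.

Now number the documents in ranked order and put $\bar u_i=\max_{j\ge i}u_j$. Since $\bar u$ is non-increasing and $\bar u\ge u$,
$$I(u)-\sum_iu_iD(i-1)\le\sum_i(\bar u_i-u_i)D(i-1)\le Nc_3\sqrt\varepsilon.$$
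Take $u=u(\mathbf x)$ and $s=f(\mathbf x)$. By continuity, $\sup S$ may be computed over a countable set of scores, so $\mathbb E\,\varepsilon=\mathrm{Reg}_{\mathcal G}(f)$. Jensen's inequality gives the bound with $C'=Nc_3$.

*The lower bound.* Let $r$ be the least index with $\theta=\Delta(r+1)-\Delta(r)>0$. Then $r+3\le N$ and $\Delta(0)\ge\dots\ge\Delta(r)>0$. Take $r$ heavy documents of weight $u_j=M=3/\Delta(r)$. Add three light documents of weights $1-\eta$, $1$ and $1+\eta$, where $0<\eta<1$.

For a light document $j$, let $W_j$ count the light documents that beat it. Every outcome of the comparisons satisfies
$$\sum_ju_jD(R_j)\le MT_r+\sum_{j\text{ light}}u_jD(r+W_j).$$
If no light document beats a heavy one, this follows from Lemma 2 applied to the heavy documents. Otherwise, some heavy document loses at least a further $\Delta(r)$ of discount. The heavy documents then contribute at most $MT_r-3$, and the light ones at most 3. Hence $\sup S\le MT_r+\sup S_3$, where $S_3=\sum_{j\text{ light}}u_j\,\mathbb E\,D(r+W_j)$.

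To bound $S_3$, number the light documents by decreasing score. Write $\pi_{12}=\frac12+x$, $\pi_{23}=\frac12+y$ and $\pi_{13}=\frac12+z$. Since $\Phi$ is increasing and concave on $[0,\infty)$, we have $0\le x,y\le z\le x+y$. The three comparisons form a cycle with probability
$$\tfrac14+xy-xz-yz\ \le\ \tfrac14-z\max(x,y)\ \le\ \tfrac14-\tfrac12z^2.$$
The sum $\sum_jD(r+W_j)$ is larger by exactly $\theta$ for a cycle than for a transitive outcome. Also, each $\mathbb E\,D(r+W_j)$ is within $2z$ of its value at equal scores. Therefore
$$S_3\le S_3(0)-\tfrac12\theta z^2+4\eta z\le S_3(0)+8\eta^2/\theta.$$

Now place the heavy documents far apart and far above the light ones. Give the light ones nearly equal scores, ranked by increasing weight. Then $S$ is arbitrarily close to $MT_r+S_3(0)$, so we can make $\sup S-S\le9\eta^2/\theta$. The NDCG shortfall is $2\eta\big(D(r)-D(r+2)\big)$.

Finally, let exactly one document have gain 1, and let it be $j$ with probability $u_j/(Mr+3)$. For this distribution, the regret is a fixed positive multiple of $\eta$, while the surrogate regret is $O(\eta^2)$. Let $\eta\downarrow0$. ∎

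Theorem 4 shows that SoftRank is consistent for every discount in this class, and that it has a linear regret bound exactly when the discount is convex. In part (b) the exponent is optimal, but we have not optimized $C'$. All our results concern the value of the surrogate at a ranking function. They do not assert that gradient methods find its maximum.
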